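# Unrestarted GMRES with five long vectors and inexact products, at polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-Krylov methods are restarted when the Krylov basis does not fit in memory, and restarting can destroy the residual condition on which their global convergence rests. This paper shows that the basis need not be stored. Let $A$ be any real $N\times N$ matrix with $\|A\|_2\le1$. We give a randomized algorithm which, with probability at least $1-\delta$, returns the exact Hessenberg matrix of $k$ Arnoldi steps for a matrix within $\delta$ of $A$. If $\delta<\sigma_{\min}(A)$, it also returns the corresponding GMRES iterate to relative accuracy $\delta$. The algorithm stores five vectors of length $N$ and never uses $A^T$. Each product with $A$ and each vector operation may carry an arbitrary, nonrepeatable relative error of size $(\delta/N)^{C\log k}$, while computations on scalars are taken to be exact. The numbers of products and of stored scalars are polynomial in $k$ and $\log(N/\delta)$. The degree is high, so the result is a theoretical one. For Lipschitz, bounded and uniformly invertible Jacobians, it yields a seven-vector Newton method that converges globally whenever $k$ steps of unrestarted GMRES meet a fixed residual condition for all small perturbations of the Jacobian.

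**Keywords:** Nonlinear systems; Inexact Newton methods; GMRES; Arnoldi process; Limited storage; Backward stability; Randomized algorithms.

**AMS (MOS) Subject Classification:** 65H10, 65F10, 68W20.

## 1 Introduction

Brown and Saad [6] developed a global convergence theory for Newton iterations whose steps come from a Krylov subspace. They also identified its weak point: memory limits the dimension of the subspace, and a restarted linear iteration may never reach the accuracy that the theory requires. We ask here whether this conflict between storage and convergence is unavoidable.

Consider the system
$$F(u)=0,\qquad F:\mathbf R^N\to\mathbf R^N,\tag{1.1}$$
with Jacobian $J(u)$. The linesearch and trust region results of [6] need, at each iterate, a vector $p$ with
$$\|F(u)+J(u)p\|_2\le\eta\|F(u)\|_2,\qquad \eta<1.\tag{1.2}$$
In a Jacobian-free code, $J$ is available only through the quotients
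$$J(u)v\approx\frac{F(u+\Delta v)-F(u)}{\Delta}.\tag{1.3}$$
These products are inexact, and there are no products with $J^T$. Suppose that unrestarted GMRES [20] would achieve (1.2) in $k$ steps. Can the same be done with a fixed number of vectors, at a cost governed by $k$ rather than $N$? Some reference to $k$ is necessary, since without the transpose even orthogonal systems can require $N/2$ products [9].

We show that the answer is yes. For every real matrix, $k$ steps of the Arnoldi process can be carried out with relative backward error $\delta$, and with probability at least $1-\delta$, using five vectors of length $N$. The products and vector operations need $O(\log k\,\log(N/\delta))$ correct bits, and their errors may otherwise be adversarial. The algorithm uses $(k\log(N/\delta))^{O(1)}$ products and stored scalars, and we count operations on scalars as exact. The degree produced by our proof exceeds twenty, so total storage is reduced only when $N$ exceeds a high power of $k$. We do not propose the algorithm for practical use.

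The storage problem has been approached in several ways. Faber and Manteuffel [12] proved that optimal methods of conjugate gradient type exist only for a narrow class of matrices. Short recurrences such as Bi-CGSTAB [23] use fixed storage, but have no guarantee of following GMRES. Hybrid methods [16] reapply a polynomial obtained from a stored basis. Sketched GMRES [18] can avoid storing its basis by making two passes, as in [13]. Its accuracy then depends on the conditioning of a truncated basis and on reproducing that basis in the second pass. The backward error analyses of GMRES with rounding errors [10] and with inexact products [22] keep all $k$ vectors.

With exact operations the question is easy, because the inner products of $b,Ab,\dots,A^kb$ can be recomputed from a few vectors. This may require a number of digits proportional to $k$, which cancels the saving and is out of reach of (1.3). Wiedemann's method [24] and the linear-space solver of Liu, Nguyen and Yang [14] avoid long numbers by exact modular arithmetic, which (1.3) does not support either. We know of no published method that reproduces GMRES for arbitrary matrices from inexact products with a bounded number of vectors.

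The difficulty is that the Arnoldi vectors can be exponentially sensitive to errors (see [7] for their conditioning), so a discarded vector cannot simply be recomputed. We add a little random noise to the recurrence, in the spirit of [2, 21], and show that this confines the sensitivity to a subspace of small dimension. We then construct an inverse of the recurrence that is stable, and is correct up to a term of low rank. The low rank part of the basis is recorded in scalars. The construction borrows three known devices: the register programs of Ben-Or and Cleve [4], the generalized Nyström approximation [8, 17], and the weighted integral formulas of Berndtsson and Andersson [5].

Section 2 sets up the recurrence and the computational model. Section 3 develops the tools for regenerating vectors, and Section 4 contains the algorithm and the main theorem. Section 5 treats Newton-Krylov methods, and Section 6 lists what remains open. One proof is given in an appendix.

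## 2 Krylov methods with limited storage

Until Section 5, $A\in\mathbf R^{N\times N}$ and $b\in\mathbf R^N$ are fixed, and
$$\|A\|\le1,\qquad\|b\|=1,\qquad2\le k<N,\qquad0<\delta\le\tfrac12.\tag{2.1}$$
Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Operators acting on $N\times j$ matrices are measured with respect to the Frobenius norm $\|\cdot\|_F$. We write $K(A,b,k)=\mathrm{span}\{b,Ab,\dots,A^{k-1}b\}$.

### 2.1 The Arnoldi process as a triangular system

After $j-1$ steps, the Arnoldi process has produced $V=[v_1,\dots,v_j]$ and a $j\times(j-1)$ Hessenberg matrix $\bar H$ with positive subdiagonal. The matrix $L_0=[e_1,\bar H]$ is upper triangular and nonsingular. Let $T$ be the $j\times j$ matrix with ones on the superdiagonal and zeros elsewhere, and define
$$\mathcal LV=VL_0-AVT.\tag{2.2}$$
The Arnoldi relations are then $\mathcal LV=be_1^T$ and $V^TV=I$.

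The entries of $Q(z)=(L_0-zT)^{-1}$ are real polynomials of degree less than $j$. For $W=[w_1,\dots,w_j]$, column $l$ of $\mathcal L^{-1}W$ is
$$\sum_iQ_{il}(A)w_i.\tag{2.3}$$
We will also use the identity
$$Q(z)-Q(w)=(z-w)Q(z)TQ(w).\tag{2.4}$$

### 2.2 The computational model

Vectors of length $N$ may be copied or set to zero. They are otherwise accessed through three operations of accuracy $\epsilon$:

- the product $Av$, with an error of norm at most $\epsilon\|v\|$;
- the update $v\leftarrow\alpha v+\beta w$, with an error of norm at most $\epsilon(\|\alpha v\|+\|\beta w\|)$;
- the inner product $v^Tw$, with an error at most $\epsilon\|v\|\|w\|$.

The errors may depend on the entire past, including the random numbers already drawn. Repeating an operation need not repeat its error.

The operand $w$ may be a stored vector, a coordinate vector, or a *sign vector*. The entries $\pm1$ of a sign vector are generated one at a time from a short seed, which is counted among the stored scalars.

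Operations on scalars are exact. They include comparisons and finding roots of univariate polynomials, and hence singular value decompositions of small matrices. All information about $A$ and $b$ reaches the scalars through the inexact inner product, so a long vector cannot be hidden in the digits of a scalar.

Put $\Lambda=N/\delta$ and $\ell=\log\Lambda$. We use the following terms:

- a count is *few* if it is at most $(k\ell)^{O(1)}$;
- a quantity is *moderate* if it is at most $\Lambda^{O(1)}$;
- an error is *negligible* if it is at most $\epsilon\Lambda^{O(\log k)}$.

All implied constants are absolute. In particular, they do not depend on the step number. The accuracy is chosen last, as $\epsilon\le\Lambda^{-C\log k}$ with $C$ large. A negligible error is then smaller than the reciprocal of any moderate quantity that occurs.

## 3 Techniques for regenerating vectors

### 3.1 Random signs

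A family of $n$ uniform, $4q$-wise independent signs can be generated from $O(q\log n)$ random bits by evaluating a random polynomial over a finite field [1]. We say that a matrix $S$ *expands* a subspace if $\|Sx\|\ge\|x\|$ for all $x$ in it. The next lemma is of a standard kind (compare [8]).

**Lemma 3.1** *There is an absolute integer $c_0\ge5$ with the following properties.*

*(i) If $\xi$ is a vector of $4q$-wise independent signs and $\Pi$ is a fixed orthogonal projector of rank $c_0q$, then $\|\Pi\xi\|^2>c_0q/2$ with probability at least $1-2^{-q}$.*

*(ii) A $c_0q\times n$ matrix $S$ of $4q$-wise independent signs expands a fixed subspace of dimension at most $m$ with probability at least $1-(9\sqrt n)^m2^{-q}$.*

**Proof:** For independent signs, the Hanson-Wright inequality [19] bounds the $L^p$ norm of $\xi^TM\xi-\mathrm{tr}\,M$ by an absolute constant times $\sqrt p\|M\|_F+p\|M\|$. For $p=2q$, the moment involves at most $4q$ signs at a time, so the bound holds under our hypothesis. Take $M=\Pi$. Markov's inequality gives (i) if $c_0$ is large enough.

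For a unit vector $x$, apply (i) to the entries of $S$ and the projector $I\otimes xx^T$. This gives $\|Sx\|^2>c_0q/2$ except with probability $2^{-q}$. The unit sphere of the subspace has a $1/(4\sqrt n)$-net with at most $(9\sqrt n)^m$ points, and $\|S\|\le\sqrt{c_0qn}$. If the estimate holds on the net, then $\|Sx\|\ge(2^{-1/2}-\frac14)\sqrt{c_0q}\ge1$ on the sphere. □

We will need $k^{O(1)}$ expanding matrices, always with $n\le N^2$ and with $m$ few. Each is drawn after its subspace has been determined, and the algorithm needs to know only a bound on $m$. By (ii), matrices with few rows, and hence with moderate norms, make the total failure probability at most $\delta/2$. From now on we assume that these draws succeed.

### 3.2 Formulas

A *formula* is a tree whose inner nodes are sums, with any number of terms, or products of two factors. Its leaves are matrices of the forms
$$\alpha I,\qquad A,\qquad GCS.$$
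Here $G$ and $S^T$ have few columns, each of which is $b$ or a sign vector, and $|\alpha|$ and $\|C\|$ are moderate.

A formula is *admissible* if it has few nodes, its depth is $O(\log k)$, and every subformula has moderate norm. It is described by few scalars. Its value is always understood exactly, with the true matrix $A$. A vector $Xb$ with $X$ admissible is called *regenerable*.

A sign vector $g=(gb^T)b$ is regenerable. Regenerability is preserved under multiplication by an admissible formula, and under linear combinations of few vectors with moderate coefficients. We nest these closure operations only a bounded number of times.

**Lemma 3.2** *A regenerable vector, or the inner product of two such vectors, can be computed with negligible error by few operations, using $b$ and four work vectors.*

**Proof:** We use the construction of Ben-Or and Cleve [4] and bound its errors. Call three of the work vectors $x_1,x_2,x_3$. For each formula $X$ and each $i\ne l$, we build a program whose only effect is $x_i\leftarrow x_i\pm Xx_l$.

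For a leaf this takes few operations, with the fourth work vector receiving $Ax_l$ when needed. For a sum we treat the terms in turn. For a product $XY$, let $m$ be the third index and perform
$$x_i\leftarrow x_i\mp Xx_m,\quad x_m\leftarrow x_m+Yx_l,\quad x_i\leftarrow x_i\pm Xx_m,\quad x_m\leftarrow x_m-Yx_l.$$
A formula with $s$ nodes and depth $h$ unfolds into $n\le2^hs$ leaf steps, which is few. Starting from $(b,0,0)$, we obtain $Xb$ in $x_2$.

Let $\beta$ bound the norms of the subformulas, and regard each step as a linear map on triples. An initial segment of the program consists of some completed subprograms at each level of the tree. At a sum node these combine into one map of norm at most $1+s\beta$. At an unfinished product node there are at most three, each of norm at most $1+\beta$. Their inverses obey the same bounds. Thus every contiguous segment of the program has norm at most
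$$\Theta=(1+s\beta)^{6h+2}=\Lambda^{O(\log k)}.$$

A computed leaf step has error at most $\epsilon'$ times the norm of the current triple, where $\epsilon'/\epsilon$ is moderate. The largest norm $M$ of a computed triple therefore satisfies $M\le\Theta+n\Theta\epsilon'M$, so $M\le2\Theta$. The final error is at most $2n\Theta^2\epsilon'$, which is negligible.

For inner products, use $4x^Ty=\|x+y\|^2-\|x-y\|^2$. □

The Arnoldi recurrence itself gives formulas of depth proportional to $k$, to which the lemma does not apply. The rest of this section provides shallow substitutes.

### 3.3 Removing large singular values

The following lemma bounds the remainder of a truncated generalized Nyström approximation [8, 17]. It matters that the bound does not involve $\|Z\|$.

**Lemma 3.3** *Let $Z=Z_0+Z_1$, where $\mathrm{rank}\,Z_0\le m$, $\|Z_1\|\le R$ and $R\ge1$. Suppose that $S$ expands the column space of $Z_0$, that $G^T$ expands its row space, and that $\|S\|,\|G\|\le\beta$ with $\beta\ge1$. From any $M$ with $\|M-SZG\|\le1$, one can compute $C$ such that*
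$$\mathrm{rank}\,C\le m,\qquad\|C\|\le1,\qquad\|Z(I-GCSZ)\|\le22\beta^2R.$$

**Proof:** Put $t=2\beta^2R$, so that $\|M-SZ_0G\|\le t$. Discard the singular values of $M$ that are at most $t$, and let $C$ be the pseudoinverse of the result. Then $\mathrm{rank}\,C\le m$ and
$$\|C\|\le1/t,\qquad\|MC\|,\|CM\|\le1,\qquad\|M-MCM\|\le t.$$
By the expansion properties, there are $P,P'$ of norm at most one with $PSZ_0=Z_0=Z_0GP'$. Hence each of
$$E_1=ZG-PM,\qquad E_2=SZ-MP',\qquad E_3=Z-PMP'$$
has norm at most $2t$. Finally,
$$Z-ZGCSZ=P(M-MCM)P'+E_3-PMCE_2-E_1CMP'-E_1CE_2,$$
and the right side has norm at most $11t$. □

### 3.4 Polynomials bounded on a union of discs

Let $\Omega_0\subset\mathbf C$ be nonempty and symmetric about the real axis. Assume that it is given by a known inequality $\varphi(\mathrm{Re}\,z,\mathrm{Im}\,z)\le1$, where $\varphi$ is a polynomial of degree at most $2k$. Let $\Omega$ be the union of the closed discs of radius $\nu\le1$ centered in $\Omega_0$. Assume that $1/\nu$ is moderate and that $\Omega\subset\{|z|\le1/\nu\}$.

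Write $\|f\|_\Omega=\max_\Omega|f|$, and let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $\|f\|_\Omega\le1$. We recall Bernstein's estimate: a polynomial of degree $n$ that is bounded by one on a disc of radius $\nu$ is bounded by $t^n$ on the concentric disc of radius $t\nu$, for $t\ge1$.

**Lemma 3.4** *Let $1\le m\le k$ and $f\in\mathcal P_{2m}$. With few scalar operations one can find $f_0,\dots,f_4\in\mathcal P_m$ such that*
$$f=64m^2\nu^{-2}\,(f_0+f_1f_2+f_3f_4).\tag{3.1}$$

**Proof:** We first find approximate Fekete points $z_1,\dots,z_m\in\Omega$, whose Lagrange polynomials $p_i$ satisfy $\|p_i\|_\Omega\le2$. Start with equally spaced points on the boundary of one of the discs. Whenever $|p_i(z)|>2$ for some $z\in\Omega$, replace $z_i$ by $z$. Each exchange at least doubles the modulus of the Vandermonde determinant, so there are $O(m^2\log(2m/\nu))$ exchanges.

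Each search, including the search for the first disc, involves at most three polynomial inequalities of degree $O(k)$ in at most four real variables. Such a system can be decided, and a solution expressed through a root of a univariate polynomial, in $k^{O(1)}$ operations [3, Chapter 13].

By Bernstein's estimate, $|f|\le e^2<8$ within distance $\nu/m$ of $\Omega$. Cauchy's estimate then gives $|f'|\le16m/\nu$ within distance $\nu/(2m)$. Treating $|z-z_i|\le\nu/(2m)$ and $|z-z_i|>\nu/(2m)$ separately, we find that the divided differences satisfy $|f[z,z_i]|\le16m/\nu$ on $\Omega$.

Let $\omega(z)=\prod_i(z-z_i)$ and $\chi=4\nu^{-1}\min_i|\omega'(z_i)|$. The identity $\omega(z)=\omega'(z_i)(z-z_i)p_i(z)$ shows that $\|\omega\|_\Omega\le\chi$. Since $\sum_ip_i=1$, we have
$$f=c+a\,\frac\omega\chi,\qquad c=\sum_if(z_i)p_i,\qquad a(z)=\chi\sum_i\frac{f[z,z_i]}{\omega'(z_i)}.$$
Here $\|c\|_\Omega\le2m$ and $\|a\|_\Omega\le64m^2\nu^{-2}$. Also $\deg a\le m$, because $a\omega=\chi(f-c)$.

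Now take real parts of the coefficients in this identity. By the symmetry of $\Omega$, taking real or imaginary parts of the coefficients of a polynomial does not increase its norm. This gives (3.1). □

**Proposition 3.5** *Suppose that $\sigma_{r_0+1}(f(A))\le R_0$ for all $f\in\mathcal P_{2k}$, where $r_0$ is few and $R_0\ge1$ is moderate. Given $f\in\mathcal P_k$, one can construct an admissible formula $Y_f$ such that the rank of $Y_f-f(A)$ is few. The construction takes few operations and four work vectors.*

**Proof:** We treat $f\in\mathcal P_{2^d}$ by induction on $d\le\lceil\log_2k\rceil$, with a bound $m_d$ on the rank. For $d=0$, the two coefficients of $f$ are moderate. We take $Y_f=f(A)$ and $m_0=0$.

For $d\ge1$, apply Lemma 3.4 with $m=2^{d-1}$, and put
$$Z=64m^2\nu^{-2}(Y_{f_0}+Y_{f_1}Y_{f_2}+Y_{f_3}Y_{f_4}).$$
Then $Z-f(A)$ has rank at most $5m_{d-1}$. Hence $Z$ is the sum of a matrix of rank at most $5m_{d-1}+r_0$ and a matrix of norm at most $R_0$.

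Draw sign matrices $S$ and $G$ as required in Lemma 3.3, and compute the entries of $SZG$ by Lemma 3.2. With the resulting $C$, set
$$Y_f=Z\,\bigl(I-(GCS)Z\bigr).$$
We may take $m_d=10m_{d-1}+r_0\le10^dr_0$, which is few. One moderate $\beta$ therefore bounds all the sign matrices, and $\|Y_f\|\le22\beta^2R_0$ at every level $d\ge1$. Consequently all subformulas have a common moderate bound.

Each level adds a constant to the depth and multiplies the size by at most a constant. Thus $Y_f$ is admissible. □

## 4 Backward stability results for an Arnoldi process without a stored basis

### 4.1 The effect of random noise

Set
$$\theta=\frac{\delta}{100N},\qquad\tau=\frac{\theta}{16k}.$$
Let $\xi_1,\dots,\xi_{k+1}$ be sign vectors whose entries are jointly $4q$-wise independent. We will run the Arnoldi process with a right-hand side close to
$$W_j^0=be_1^T+\theta[\xi_1,\dots,\xi_j].$$
The next lemma shows that a recurrence which keeps this noise bounded can have only few unstable directions. It holds for all coefficients simultaneously, since the computed coefficients depend on the noise.

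**Lemma 4.1** *There are $q,r=O(k^2\ell)$ such that, with probability at least $1-\delta/2$, the following holds for all $j\le k$ and all real $j\times j$ matrices $L_0$ with entries at most $3$ in modulus. If some $V$ satisfies*
$$\|V\|_F\le2k,\qquad\|\mathcal LV-W_j^0\|_F\le\theta/2,\tag{4.1}$$
*then at most $r$ singular values of $\mathcal L$ are smaller than $\tau$.*

**Proof:** Put $r=c_0q$. Rounding the entries of $L_0$ to multiples of $\tau/k$ gives an operator $\mathcal L'$ with $\|\mathcal L-\mathcal L'\|\le\tau$. There are at most $k(8k/\tau)^{k^2}$ rounded operators.

For each $\mathcal L'$ with more than $r$ singular values below $2\tau$, fix an $r$-dimensional subspace that lies in the span of the corresponding left singular vectors and is orthogonal to $be_1^T$. Let $\Pi$ be its orthogonal projector. This choice does not involve the signs. By Lemma 3.1(i), a suitable $q=O(k^2\ell)$ ensures, with probability at least $1-\delta/2$, that
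$$\|\Pi[\xi_1,\dots,\xi_j]\|_F>1$$
for all these projectors.

Suppose that (4.1) holds and that $\mathcal L$ has more than $r$ singular values below $\tau$. Its rounded operator then has such a projector, and $\|\Pi\mathcal L\|\le3\tau$. We obtain the contradiction
$$\theta<\|\Pi W_j^0\|_F\le3\tau\cdot2k+\theta/2<\theta.\qquad\square$$

We next pass from the entries of $Q$ to all polynomials that are bounded where $Q$ is of moderate size. Choose an integer $D=O(k\ell)$ such that
$$D\ge20k\log_2(1/\mu),\qquad\text{where }\mu=\frac{\tau}{2kD}.\tag{4.2}$$
Put $\nu=\mu/2$, $r_0=(kD+1)kr$ and
$$\Omega_0=\{z:\ \mu^2(|z|^2+\|Q(z)\|_F^2)\le1\}.\tag{4.3}$$
Define $\Omega$ and $\mathcal P_n$ as in §3.4. These sets depend on $A$ only through $L_0$, so they are known to the algorithm.

**Lemma 4.2** *Let $N>r_0$, let $L_0$ be real, upper triangular and nonsingular, and suppose that at most $r$ singular values of $\mathcal L$ are smaller than $\tau$. Then $\Omega_0$ is nonempty, and*
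$$\sigma_{r_0+1}(f(A))\le8D\mu^{-4}\qquad\text{for all }f\in\mathcal P_{2k}.$$

No assumption is made on the eigenvectors of $A$. The proof is given in the appendix.

**Proposition 4.3** *Under the hypotheses of Lemma 4.2, one can construct a $j\times j$ array $\mathcal B$ of admissible formulas, acting on $N\times j$ matrices as in (2.3), such that $\|\mathcal B\|$ is moderate and the rank of $\mathcal B-\mathcal L^{-1}$ is few. The construction takes few operations and four work vectors.*

**Proof:** The set $\Omega$ meets the requirements of §3.4. On $\Omega_0$ we have $\sigma_{\min}(L_0-zT)\ge\mu$, so $\|Q(z)\|\le2/\mu$ on $\Omega$. Thus $f=\mu Q_{il}/2$ lies in $\mathcal P_k$. By Lemma 4.2 and Proposition 3.5, we can replace each $Q_{il}(A)$ in (2.3) by $(2/\mu)Y_f$. □

### 4.2 Replacing the description of the basis

Suppose that $V$ has regenerable columns and that $\mathcal LV$ is close to a known matrix $W$. We now find a nearby basis whose formulas do not refer to those of $V$. This keeps the depth from growing with the number of Arnoldi steps.

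Call $W$ *explicit* if its columns are combinations of $b$ and few sign vectors, with moderate coefficients.

The operators $I-\mathcal L\mathcal B$ and $I-\mathcal B\mathcal L$ have the same rank as $\mathcal B-\mathcal L^{-1}$. Let $\mathcal R$ be the sum of their row spaces. Draw a sign matrix $\mathcal G$ with $Nj$ rows and few columns such that $\mathcal G^T$ expands $\mathcal R$. We read each vector $\mathcal Gc$ as an $N\times j$ matrix.

Fix in advance a moderate bound $\Gamma$ for $(1+\|\mathcal B\|)(1+\|\mathcal G\|)$, valid for all $j\le k$, and put
$$\rho=\frac{\theta}{20k\Gamma}.$$
The bounds that determine $\Gamma$ involve neither $\rho$ nor $\epsilon$.

**Lemma 4.4** *Let $\mathcal B$ and $\mathcal G$ be as above. Suppose that $W$ is explicit, that $V$ has regenerable columns, and that $\|V\|_F\le2k$ and $\|\mathcal LV-W\|_F\le\rho$. With few operations and four work vectors, one can find $c,c'$ with $\|c\|\le4k$ and $\|c'\|\le2\rho$ such that*
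$$W'=W+\mathcal Gc',\qquad V'=\mathcal BW'+(I-\mathcal B\mathcal L)\mathcal Gc\tag{4.4}$$
*satisfy*
$$\|\mathcal LV'-W'\|_F\le\rho,\qquad\|V'-V\|_F\le\frac\theta{10k},\qquad\|W'-W\|_F\le\frac\theta{10k}.\tag{4.5}$$

**Proof:** With $V'$ and $W'$ given by (4.4), consider the quadratic function
$$\Psi(c,c')=\frac{4\|\mathcal LV'-W'\|_F^2}{\rho^2}+\frac{\|V'-V\|_F^2}{\Gamma^2\rho^2}+\frac{\|c'\|^2}{\rho^2}+\frac{\|c\|^2}{4k^2}.$$
All the assertions follow if $\Psi\le4$.

We first show that $\min\Psi\le3$. Since $\mathcal G^T$ expands $\mathcal R$, for every $X$ there is a $c$ with $\|c\|\le\|X\|_F$ and $X-\mathcal Gc\perp\mathcal R$. Choose $c$ in this way for $V$, and $c'$ for the residual $R=\mathcal LV-W$. Then
$$V'=\mathcal BW'+(I-\mathcal B\mathcal L)V=V-\mathcal B(R-\mathcal Gc'),$$
so $\|V'-V\|_F\le\Gamma\rho$. Moreover, $I-\mathcal L\mathcal B$ annihilates $R-\mathcal Gc'$, which gives
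$$\mathcal LV'=W+R-(R-\mathcal Gc')=W'.$$
Hence $\Psi\le3$ at this point.

The coefficients of $\Psi$ are sums of few inner products of regenerable vectors, with moderate weights, together with the known penalty terms. Lemma 3.2 yields a quadratic $\tilde\Psi$ that differs from $\Psi$ by at most a negligible multiple of $1+\|c\|^2+\|c'\|^2$. In particular, $|\tilde\Psi-\Psi|\le(1+\Psi)/10$ everywhere. Thus $\tilde\Psi$ has a minimizer, which is found by a scalar computation. At that point $0.9\Psi-0.1\le\tilde\Psi\le3.4$, so $\Psi<4$. □

The residual bound in (4.5) is the same $\rho$ as in the hypothesis. Errors therefore add from one step to the next, rather than multiply.

### 4.3 The algorithm

In the algorithm below, $V$, $W$, $w$ and $\tilde w$ are held only as formulas. Their inner products are obtained from Lemma 3.2.

**Algorithm 4.1: Arnoldi Process with Regenerated Basis**

1. *Start:* Draw $\xi_1,\dots,\xi_{k+1}$. Set $V=W=[b+\theta\xi_1]$ and $L_0=[1]$.
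2. For $j=1,\dots,k$ do:
   - (a) *Replace the description.* Construct $\mathcal B$ from the current $L_0$ and draw $\mathcal G$. Replace $(V,W)$ by the pair $(V',W')$ of Lemma 4.4, and discard the old formulas for $V$.
   - (b) *Orthogonalize.* Let $w=Av_j+\theta\xi_{j+1}$. Compute $V^TV$ and $V^Tw$, and solve the computed normal equations for $h=(h_{1j},\dots,h_{jj})^T$. Let $\tilde w=w-Vh$.
   - (c) *Test.* Let $\vartheta$ be the computed value of $\|\tilde w\|^2$. If $\vartheta\le\theta^2$, set $h_{j+1,j}=0$ and go to (3).
   - (d) *Extend.* Set $h_{j+1,j}=\sqrt\vartheta$. Append $\tilde w/h_{j+1,j}$ to $V$ and $\theta\xi_{j+1}$ to $W$. Extend $L_0$ by the new coefficients.
3. *Output:* Return the $(j+1)\times j$ matrix $\bar H=(h_{il})$ and the formulas for $V$.

Our main result is the following.

**Theorem 4.5** *There is an absolute constant $C$ for which the following holds. Assume (2.1) and the model of §2.2, with $\epsilon\le(\delta/N)^{C\log k}$. There is a randomized algorithm that stores five vectors of length $N$, including $b$, and for which the numbers of products with $A$, other vector operations, scalar operations and stored scalars are all $(k\log(N/\delta))^{O(1)}$. With probability at least $1-\delta$, it returns a $(j+1)\times j$ matrix $\bar H$ with these properties.*

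*(i) For some real $E$ with $\|E\|\le\delta$, the matrix $\bar H$ is exactly the Hessenberg matrix of $j$ Arnoldi steps applied to $A+E$ and $b$. Either $j=k$, or $j<k$ and that process terminates at step $j$.*

*(ii) Let $\hat V_j$ be the corresponding orthonormal basis of $K(A+E,b,k)$. Given any $y\in\mathbf R^j$, the algorithm can form, within the same bounds, a vector $x$ with $\|x-\hat V_jy\|\le\delta\|y\|$.*

**Proof:** Assume first that $N>r_0$, and use Algorithm 4.1. With probability at least $1-\delta$, the event of Lemma 4.1 occurs and all expanding matrices are drawn successfully. We work on this event. Outside it, the algorithm is stopped if a construction fails or the resource bounds are exceeded.

We claim that, whenever $V$ has just acquired its $j$th column, $L_0$ is nonsingular and upper triangular with entries at most $3$ in modulus, and
$$\begin{aligned}\|\mathcal LV-W\|_F&\le\rho,\\ \|W-W_j^0\|_F&\le(j-1)\theta/(4k),\\ \|V^TV-I\|&\le3\theta\sqrt N+(j-1)\theta/k.\end{aligned}\tag{4.6}$$
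This is clear for $j=1$. If it holds for some $j\le k$, then so does (4.1). Lemma 4.1, Proposition 4.3 and Lemma 4.4 then justify step (a).

By (4.5), step (a) preserves the first inequality of (4.6). It increases the left side of the second by at most $\theta/(10k)$, and that of the third by at most $3\theta/(10k)$.

In step (b), the matrix $V^TV$ is close to $I$. Hence $h$ differs negligibly from the exact projection coefficients, and $V^T\tilde w$ is negligible. Since $\|w\|\le1.1$, all new coefficients are at most $3$ in modulus.

If step (d) is reached, then $h_{j+1,j}>\theta$. The new vector is therefore normalized, and orthogonal to the others, up to negligible errors. The new column of $\mathcal LV$ is exactly $\theta\xi_{j+1}$. This proves (4.6) for $j+1$.

We must also check that the constants in the word "regenerable" do not grow with $j$. The matrix $W$ is $W_j^0$ plus at most $k$ corrections $\mathcal Gc'$, padded with zero columns. It is therefore explicit with uniform bounds. By (4.4), step (a) builds $V$ from $W$, sign vectors and the current $\mathcal B$ in a bounded number of closure operations. Step (d) adds a bounded number more. No earlier formula for $V$ survives step (a). All $k$ passes thus obey the same bounds.

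It remains to find $E$. Let $\zeta=2\theta N=\delta/50$. Write $H$ for $\bar H$, with its zero last row removed if the algorithm stopped in (c). Write $V_j$ for the first $j$ columns of the final $V$. By (4.6) and the test in (c),
$$\|V^TV-I\|\le\zeta,\qquad\|v_1-b\|\le\zeta,\qquad\|AV_j-VH\|\le2\zeta.\tag{4.7}$$
In particular, $\|H\|\le2$.

The orthonormal polar factor of $V$ lies within $\zeta$ of $V$. A plane rotation within $2\zeta$ of the identity takes its first column to $b$. We obtain a matrix $\hat V$ with orthonormal columns, first column $b$, and $\|\hat V-V\|\le3\zeta$. Set
$$E=(\hat VH-A\hat V_j)\hat V_j^T.$$
Then $(A+E)\hat V_j=\hat VH$ and $\|E\|\le2\zeta+3\zeta+6\zeta<\delta$. The subdiagonal of $H$ is positive, so this is the Arnoldi decomposition in (i). For (ii) with $y\ne0$, apply Lemma 3.2 to $V_jy/\|y\|$ and rescale.

Finally, if $N\le r_0$, then $N$ is itself few. We read $A$ and $b$ into scalars with negligible error, using coordinate vectors, and run the ordinary Arnoldi process on these scalars. Then (4.7) holds again, and the same argument applies. □

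**Corollary 4.6** *Suppose also that $\delta<\sigma_{\min}(A)$. With the same resources and probability, one obtains $x$ with $\|x-x_*\|\le\delta\|x_*\|$. Here $x_*$ is the $k$th unrestarted GMRES iterate, from the initial guess zero, for a system $(A+E)x=b$ with $\|E\|\le\delta$.*

**Proof:** Let $y$ minimize $\|e_1-\bar Hy\|$. Then $x_*=\hat V_jy$ and $\|x_*\|=\|y\|$. □

Ritz values, the iterate of Arnoldi's method when it exists, and the dogleg step of [6] are also determined by $\bar H$ and at most one vector $\hat V_jy$. Theorem 4.5 provides them for $A+E$ in the same way.

## 5 Applications to Newton-Krylov methods

We return to (1.1). Assume that $J$ is Lipschitz continuous on $\mathbf R^N$ with constant $\gamma>0$. On the level set $\mathcal S=\{u:\|F(u)\|\le\|F(u_0)\|\}$, assume after scaling that
$$\|J(u)\|\le1,\qquad\|J(u)^{-1}\|\le\kappa.\tag{5.1}$$
Our hypothesis on GMRES is that there are $2\le k<N$, $0\le\eta<1$ and $\delta_0>0$ such that
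$$\min_{p\in K(J(u)+E,\,F(u),\,k)}\|F(u)+(J(u)+E)p\|\le\eta\|F(u)\|\tag{5.2}$$
for all $u\in\mathcal S$ and all real $E$ with $\|E\|\le\delta_0$. Unrestarted GMRES itself needs (5.2) if it is to pass its stopping test within $k$ steps under all product errors of size $\delta_0$, because $Ev$ is one such error.

Put $a=(1-\eta)/4$ and $\delta=\min\{\delta_0,a/(4\kappa)\}$. We treat the outer iteration as exact, as in [6]. Steps 1 and 2 below follow the model of §2.2.

For a unit vector $v$, the quotient (1.3) has error at most $\gamma\Delta/2+2\epsilon_F/\Delta$, where $\epsilon_F$ bounds the errors in its two function values. It may be used whenever this is at most $\epsilon$.

**Algorithm 5.1: Newton-GMRES with Regenerated Basis**

For $n=0,1,\dots$, while $F_n=F(u_n)\ne0$, do:

1. Apply Corollary 4.6 to $A=J(u_n)$ and $b=-F_n/\|F_n\|$, with new random numbers. Set $p=\|F_n\|x$.
2. Return to (1) unless a vector was produced and the computed norms satisfy $\|p\|\le3\kappa\|F_n\|$ and $\|F_n+J(u_n)p\|\le(\eta+2a)\|F_n\|$.
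3. Take the first $\lambda$ among $1,\frac12,\frac14,\dots$ with $\|F(u_n+\lambda p)\|\le(1-\lambda a/2)\|F_n\|$. Set $u_{n+1}=u_n+\lambda p$.

**Theorem 5.1** *Assume the Lipschitz condition, (5.1) and (5.2), and let $\epsilon$ be as in Theorem 4.5. With probability one, Algorithm 5.1 reaches or converges to a zero of $F$. For $0<\mathrm{tol}<\|F_0\|$, it attains $\|F_n\|\le\mathrm{tol}$ within*
$$1+\frac{64\gamma\kappa^2\|F_0\|}{a^2}+\frac2a\log\frac{\|F_0\|}{\mathrm{tol}}$$
*Newton steps. Each step uses an expected $(k\log(N/\delta))^{O(1)}$ Jacobian products. Apart from the workspace of the routine for $F$, the algorithm stores seven vectors of length $N$ and $(k\log(N/\delta))^{O(1)}$ scalars.*

**Proof:** We drop the index $n$. Suppose that the call in step 1 succeeds, and let $p_*$ be the GMRES step for $J+E$. The vector $(J+E)p_*$ is an orthogonal projection of $-F$, and $\|(J+E)^{-1}\|\le2\kappa$. Hence $\|p_*\|\le2\kappa\|F\|$. It follows that $\|p\|\le2(1+\delta)\kappa\|F\|$ and
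$$\|F+Jp\|\le\eta\|F\|+2\delta\|p_*\|\le(\eta+a)\|F\|.$$

Once the first test in step 2 has been passed, the error in the second is $O(\epsilon\kappa)\|F\|\le a\|F\|$. Thus every trial is accepted with probability at least $1-\delta$. Every accepted step, whether or not the call succeeded, satisfies
$$\|p\|\le4\kappa\|F\|,\qquad\|F+Jp\|\le(1-a)\|F\|.$$

The rest is the usual backtracking argument [6, 11]. For $0<\lambda\le1$,
$$\|F(u+\lambda p)\|\le(1-\lambda a)\|F\|+8\gamma\kappa^2\lambda^2\|F\|^2.$$
The accepted $\lambda$ is therefore either $1$ or greater than $a/(32\gamma\kappa^2\|F\|)$. In the first case $\|F\|$ is multiplied by at most $1-a/2$. In the second it decreases by at least $a^2/(64\gamma\kappa^2)$. This gives the step count.

Moreover,
$$\|u_{n+1}-u_n\|\le\frac{8\kappa}a\bigl(\|F_n\|-\|F_{n+1}\|\bigr),$$
so the iterates converge, and their limit is a zero. The seven vectors are $u_n$, $F_n$, the four work vectors, and the shifted argument in (1.3). □

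The sufficient conditions against stagnation in [6] rely on access to $J^TF$, on normality, or on definiteness of $J$ or one of its powers. The following condition uses none of these. It models discretizations of compact perturbations of the identity.

**Corollary 5.2** *Assume the Lipschitz condition and (5.1). Suppose that, for some $m\ge1$ and $\alpha\in[-1,1]$, we have $\sigma_{m+1}(J(u)-\alpha I)\le1/(8\kappa)$ on $\mathcal S$. If $k=1+m\lceil\log_2(10\kappa)\rceil$ is less than $N$, then Theorem 5.1 applies with $\eta=\frac12$ and $\delta_0=1/(8\kappa)$.*

**Proof:** We use an argument of Moret [15]. Apply the exact Arnoldi process to $J+E$. If it terminates within $k$ steps, the residual is zero. Otherwise the relative residual is
$$\prod_{i\le k}h_{i+1,i}\Big/\det(\bar H^T\bar H)^{1/2}.$$
The denominator is at least $(2\kappa)^{-k}$. The numerator is the determinant of $[v_2,\dots,v_{k+1}]^T(J+E-\alpha I)[v_1,\dots,v_k]$, so it is at most $\prod_{i\le k}\sigma_i(J+E-\alpha I)$. The quotient is therefore at most $(5\kappa)^m2^{m-k}\le\frac12$. □

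**Example:** Condition (5.2) can hold even when bounds based on pseudospectra give no information. Let $T$ be the shift matrix of order $m$, and take
$$J=e^{-2\pi}\,\mathrm{diag}(\exp(2\pi T),I).$$
For large $N$, Corollary 5.2 applies with $\kappa=e^{4\pi}$ and $k=O(m)$.

For $|w|\le\frac12$, the vector $x=(1,w,\dots,w^{m-1})^T$ satisfies $\|(T-wI)x\|\le2^{-m}$. Letting $w$ run from $-i/2$ to $i/2$ shows that the whole circle $|z|=e^{-2\pi}$ lies in the pseudospectrum of $J$ at level $2\pi2^{-m}$. By the maximum principle, no polynomial with value one at the origin is smaller than one throughout this set, whatever its degree. Theorem 5.1 nevertheless applies.

## 6 Conclusion

We have shown that the Arnoldi process, and with it unrestarted GMRES, can be carried out for an arbitrary matrix with a small backward error, inexact products and five long vectors. Under the hypotheses of Section 5, a Jacobian-free Newton method can therefore keep the global convergence of unrestarted Newton-GMRES without keeping its basis. This is consistent with the theorem of Faber and Manteuffel, because the algorithm spends many products on each basis vector and works with vectors outside the Krylov subspace.

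Three limitations remain. The polynomial cost is far too high for computation, and we do not know the least possible degree. The required precision exceeds $\log(N/\delta)$ bits by a factor of order $\log k$, which may be an artifact of the recursion. Finally, we have not analyzed rounding errors in the computations on scalars.

## Appendix

The argument below uses the Cauchy-Pompeiu formula with a weight of the type introduced in [5]. The weight expresses $f$ through products of at most $D$ entries of $Q$, and this controls the rank of the exceptional part.

**Proof of Lemma 4.2:** By hypothesis, $\mathcal L^{-1}$ is the sum of an operator of norm at most $1/\tau$ and an operator of rank at most $r$. Let $\mathcal U_0\subset\mathbf C^N$ be spanned by the columns of the matrices in the range of the second operator. Then $\dim\mathcal U_0\le kr$.

Say that a polynomial $p$ of degree at most $k$ has *size* at most $\beta$ if $p(A)$ is the sum of a matrix of norm at most $\beta$ and a matrix with range in $\mathcal U_0$. By (2.3), each $Q_{il}$ has size at most $1/\tau$.

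Let $\mathcal U=\sum_{i=0}^{kD}A^i\mathcal U_0$, so that $\dim\mathcal U\le r_0$. Let $P$ be the orthogonal projector onto $\mathcal U^\perp$. If $p_1,\dots,p_D$ have sizes at most $\beta_1,\dots,\beta_D$, then
$$\|P\,p_1(A)\cdots p_D(A)\|\le\beta_1\cdots\beta_D.\tag{A.1}$$
To see this, write $p_i(A)=B_i+E_i$ as in the definition of size. Then
$$p_1(A)\cdots p_D(A)-B_1\cdots B_D=\sum_ip_1(A)\cdots p_{i-1}(A)\,E_i\,B_{i+1}\cdots B_D,$$
and every term on the right has range in $\mathcal U$.

*The integral formula.* Regard $\psi(z)=\mu(z,Q(z))$ as a vector in $\mathbf C^{1+j^2}$, and let a dot denote the bilinear product. Put
$$s(z)=\|\psi(z)\|,\qquad t(z)=\sqrt{1+s(z)^2},\qquad g(z,w)=\frac{1+\psi(w)\cdot\overline{\psi(z)}}{t(z)^2}.$$
Then $\Omega_0=\{s\le1\}$, $g(w,w)=1$ and $|g(z,w)|\le t(w)/t(z)$.

By (2.4), the divided difference of $\psi$ is $\psi[z,w]=\mu(1,Q(z)TQ(w))$. Since
$$1-g(z,w)=(z-w)\,\psi[z,w]\cdot\overline{\psi(z)}\big/t(z)^2,$$
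we have
$$\partial_{\bar z}g=-(z-w)\,\psi[z,w]\cdot y(z),\qquad y=\partial_{\bar z}\bigl(\bar\psi/t^2\bigr).$$
Also $\|\psi'\|\le\mu(1+\|Q\|_F^2)\le t^2/\mu$, and therefore $\|y\|\le2\|\psi'\|/t^2\le2/\mu$.

Let $f$ be any polynomial of degree at most $2k$. Apply the Cauchy-Pompeiu formula to $z\mapsto f(z)g(z,w)^D$ on a disc whose radius tends to infinity. Since $t(z)\ge\mu|z|$ and $D\ge2k+6$, the boundary term tends to zero and the area integral converges absolutely. With $dm$ denoting area measure, we obtain
$$f(w)=\frac D\pi\int_{\mathbf C}f(z)\,g(z,w)^{D-1}\,\bigl(\psi[z,w]\cdot y(z)\bigr)\,dm(z).\tag{A.2}$$
The integrand is a polynomial in $w$ of degree at most $kD$. By interpolation, (A.2) holds coefficient by coefficient, so we may substitute $A$ for $w$.

*Estimating the factors.* For a fixed vector $x$, the polynomial $w\mapsto\psi(w)\cdot x$ has size at most $\mu(1+k/\tau)\|x\|\le\|x\|/D$. Hence $g(z,\cdot)$ has size at most
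$$\frac{1+s/D}{t^2}\le\frac{(1+D^{-2})^{1/2}}{t}.$$
The last factor in (A.2) is a constant of modulus at most $\mu\|y\|\le2$, plus $\psi(w)\cdot x$ for some $x$ with $\|x\|\le\|Q(z)\|\|y\|\le2s/\mu^2$. Its size is thus at most $4t/\mu^2$.

We now use (A.1), the bound $(1+D^{-2})^{(D-1)/2}\le2$, and
$$\int_{\mathbf C}t^{-4}\,dm\le\int_{\mathbf C}(1+\mu^2|z|^2)^{-2}\,dm=\pi/\mu^2.$$
Together they give
$$\|Pf(A)\|\le8D\mu^{-4}\,\sup_z|f(z)|\,t(z)^{6-D}.\tag{A.3}$$

*The two assertions.* By (4.2), $D-6\ge10k+8k\log_2(1/\mu)$. Suppose that $\Omega_0$ is empty. Then $t>\sqrt2$ everywhere, and (A.3) with $f=1$ gives
$$\|P\|\le8D\mu^{-4}\,2^{-5k}\mu^{4k}<1,$$
where we used $k\ge2$ and $D\le1/\mu$. This is impossible, because $\dim\mathcal U\le r_0<N$.

Now fix $z_0\in\Omega_0$ and let $f\in\mathcal P_{2k}$. On $\Omega_0$ we have $|f|\le1$. Outside $\Omega_0$ we have $t>\sqrt2$ and $|z-z_0|\le2t/\mu$. Bernstein's estimate on the disc of radius $\nu=\mu/2$ about $z_0$ gives
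$$|f(z)|\le(4t/\mu^2)^{2k}\le t^{10k+8k\log_2(1/\mu)}\le t^{D-6}.$$
The supremum in (A.3) is therefore at most one. Since $f(A)-Pf(A)$ has rank at most $r_0$, the lemma follows. □

## References

[1] N. Alon, L. Babai and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem,* J. Algorithms, 7 (1986), pp. 567-583.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time,* Found. Comput. Math., 23 (2023), pp. 1959-2047.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry,* 2nd ed., Springer, Berlin, 2006.

[4] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers,* SIAM J. Comput., 21 (1992), pp. 54-58.

[5] B. Berndtsson and M. Andersson, *Henkin-Ramirez formulas with weight factors,* Ann. Inst. Fourier, 32 (1982), pp. 91-110.

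[6] P. N. Brown and Y. Saad, *Globally convergent techniques in nonlinear Newton-Krylov algorithms,* RIACS Technical Report 89.57, 1989.

[7] J.-F. Carpraux, S. K. Godunov and S. V. Kuznetsov, *Condition number of the Krylov bases and subspaces,* Linear Algebra Appl., 248 (1996), pp. 137-160.

[8] K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model,* Proc. 41st ACM Symposium on Theory of Computing, 2009, pp. 205-214.

[9] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$,* arXiv:2602.04842, 2026.

[10] J. Drkošová, A. Greenbaum, M. Rozložník and Z. Strakoš, *Numerical stability of GMRES,* BIT, 35 (1995), pp. 309-330.

[11] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods,* SIAM J. Optim., 4 (1994), pp. 393-422.

[12] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method,* SIAM J. Numer. Anal., 21 (1984), pp. 352-362.

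[13] S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions,* SIAM J. Matrix Anal. Appl., 44 (2023), pp. 1073-1095.

[14] Y. Liu, H.-A. Nguyen and J. Yang, *Numerical linear algebra in linear space,* arXiv:2507.02433, 2025.

[15] I. Moret, *A note on the superlinear convergence of GMRES,* SIAM J. Numer. Anal., 34 (1997), pp. 513-516.

[16] N. M. Nachtigal, L. Reichel and L. N. Trefethen, *A hybrid GMRES algorithm for nonsymmetric linear systems,* SIAM J. Matrix Anal. Appl., 13 (1992), pp. 796-825.

[17] Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation,* arXiv:2009.11392, 2020.

[18] Y. Nakatsukasa and J. A. Tropp, *Fast and accurate randomized algorithms for linear systems and eigenvalue problems,* SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1183-1214.

[19] M. Rudelson and R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration,* Electron. Commun. Probab., 18 (2013), no. 82.

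[20] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems,* SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856-869.

[21] R. Shah, N. Srivastava and E. Zeng, *Sparse pseudospectral shattering,* arXiv:2411.19926, 2024.

[22] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing,* SIAM J. Sci. Comput., 25 (2003), pp. 454-477.

[23] H. A. van der Vorst, *Bi-CGSTAB: a fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems,* SIAM J. Sci. Stat. Comput., 13 (1992), pp. 631-644.

[24] D. H. Wiedemann, *Solving sparse linear equations over finite fields,* IEEE Trans. Inform. Theory, 32 (1986), pp. 54-62.
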